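\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vx}{\bm{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\PT}{\texttt{PT-LiRPA}}

\title{A Square-Root Sample Size for Probabilistically Tightened\\ Linear Relaxations of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a nearly optimal sample size for \PT{}, the method of Marzari, Cicalese and Farinelli that linearizes a neural network on reachable sets estimated from random inputs. The goal is a linear bound that, with confidence $1-\delta$, fails on at most a fraction $\rho$ of the perturbation region. For $m$ neurons, their guarantee takes order $m^2\log(m/\delta)/\rho$ samples, and known results on random boxes take order $(m+\log(1/\delta))/\rho$. We prove that $\widetilde O((\sqrt{mb}+\log(1/\delta))/\rho)$ samples suffice when the interval endpoints are rounded outward to $b$ bits. This holds for every depth, input dimension and activation, and simultaneously for all linear bounds that follow from the estimated intervals. The exponent $1/2$ is optimal, already for ReLU networks with four hidden layers and optimized relaxation slopes. We also show that the exceptional fraction cannot be removed by adding extreme-value margins to the intervals.
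\end{abstract}

\section{Introduction}

Deep neural networks can change their predictions under small input perturbations \citep{szegedy}, which makes certification important wherever their errors are costly. In robustness verification, one is given a network with scalar output $f$ and an $\ell_\infty$ ball $\cC\subset\mathbb R^d$, and asks whether $f$ stays positive on $\cC$. The problem is NP-hard \citep{reluplex}. Linear relaxation-based perturbation analysis (LiRPA) \citep{crown,acrown,bcrown} approaches it by computing an affine lower bound $\ell$ on $f$. The computation needs an interval, or reachable set, for each of the $m$ hidden neurons, and loose intervals lead to loose bounds.

Marzari, Cicalese and Farinelli \citep{ptlirpa} proposed \PT{}, which estimates these intervals by the ranges observed on uniform random inputs. They give its guarantee in two forms. Their Theorem~3.4 states that, with confidence $\psi=1-\delta$, the bound $\ell\le f$ holds on a fraction $R=1-\rho$ of $\cC$ once the total number of samples is
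\begin{equation}\label{eq:source}
n\ \ge\ m\,\frac{\ln(1-\psi^{1/m})}{\ln(1-(1-R)/m)}\ \asymp\ \frac{m^2\ln(m/\delta)}{\rho}\qquad(\rho,\delta\le 1/2).
\end{equation}
Their Theorem~3.7 widens the intervals using an extreme-value limit law and asserts validity on all of $\cC$. That second form does not hold at a fixed sample size (Proposition~\ref{prop:whole}), so we work with the first.

One factor $m$ in \eqref{eq:source} can be removed by known results \citep{devonport,campi}. The other is forced on any proof that makes all intervals correct at once. This leads to two questions: (i) \emph{Can the linear bound be trusted before there are enough samples to trust the intervals jointly?} (ii) \emph{What is the correct dependence on the number of neurons?}

\textbf{Our Contributions.} We answer the first question positively, and the second up to logarithms. Suppose that all neurons share one sample and that endpoints are rounded outward to $b$ bits, for instance to floating-point numbers. Theorem~\ref{thm:main} shows that
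\begin{equation}\label{eq:new}
n=O\!\left(\frac{\sqrt{mb}\,\ln^4(2mb/\rho)+\ln(1/\delta)}{\rho}\right)
\end{equation}
samples give the same confidence and coverage as \eqref{eq:source}. The guarantee is uniform over all affine bounds implied by the intervals, so a verifier may optimize its bound after seeing them. Theorem~\ref{thm:lower} shows that $\sqrt m$ cannot be replaced by a smaller power. Table~\ref{tab:comparison} compares the rates.

The proof rests on the observation that a typical input lies outside only a few intervals. Adding it to the sample therefore certifies the whole cell of inputs that leave the same intervals by the same rounded amounts. We show that these cells have random representatives in a common low-dimensional subspace, where affine functions have little freedom to overfit.

\begin{table}[h]
\centering
\caption{Sample sizes sufficient for the \PT{} bound to hold on a fraction $1-\rho$ of $\cC$, at constant confidence and up to logarithms.}
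\label{tab:comparison}
\medskip
\begin{tabular}{ll}
\toprule
Analysis & Samples\\
\midrule
Tolerance limits for each neuron \citep[Theorem 3.4]{ptlirpa} & $m^2/\rho$\\
Joint coverage of a random box \citep{devonport,campi} & $m/\rho$\\
VC dimension of affine bounds \citep{behw} & $d/\rho$\\
Theorem~\ref{thm:main} ($b$-bit endpoints) & $\sqrt{mb}/\rho$\\
\midrule
Necessary (Theorem~\ref{thm:lower}) & $\min\{d,\sqrt m\}/\rho$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} reviews earlier work and the tools we use. Section~\ref{sec:upper} proves the square-root guarantee, Section~\ref{sec:lower} proves the negative results, and Section~\ref{sec:limits} discusses their scope.

\section{Related Work and Preliminaries}\label{sec:prelim}

\subsection{Related Work}

\paragraph{Formal Verification.} CROWN \citep{crown} obtains affine bounds by a backward pass through the network. Later methods optimize the relaxation slopes \citep{acrown} and incorporate branching constraints \citep{bcrown}. Our upper bound uses only the soundness of such methods relative to the intervals supplied to them.

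\paragraph{Sampling-based Reachable Sets.} Devonport and Arcak \citep[Theorem 1]{devonport} show that the bounding box of $(2m/\rho)\ln(2m/\delta)$ random points in $\mathbb R^m$ has mass at least $1-\rho$, with confidence $1-\delta$. The scenario bound of Campi and Garatti \citep{campi} improves this to $O((m+\ln(1/\delta))/\rho)$. Applied to the vector of pre-activations, this is the best earlier dependence on $m$ that we know for \PT{}. Liu et al.\ \citep{liu} show that recovering a reachable set from samples in Hausdorff distance suffers from the curse of dimensionality.

\paragraph{Probabilistic Verification.} PROVEN \citep{proven} applies concentration inequalities to deterministically sound affine bounds. DeepPAC \citep{deeppac} fits an affine model by scenario optimization, with a sample size linear in the number of fitted coefficients. A constant lower bound needs only $O(\ln(1/\delta)/\rho)$ samples \citep{wilks,anderson}. The same number of fresh samples suffices to recalibrate the intercept of one given affine function, as in two-stage scenario methods \citep{fast}. Recalibration may lower the bound, however. Like \citep{ptlirpa}, we certify the bound that the verifier derives from the intervals.

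\paragraph{Techniques.} Lemma~\ref{lem:few} combines a sampling argument in the style of Clarkson \citep{clarkson} with sample compression \citep{lw}. Lemma~\ref{lem:hit} uses random blocks of coordinates, as in Peres \citep{peres}, and is inspired by the use of hypercontractivity for random subspaces by Klartag and Regev \citep{kr}. The lower bound borrows two-level hashing from \citep{fks}. To our knowledge, the representatives of Lemma~\ref{lem:rep} and the square-root rate are new.

\subsection{Notation and Problem Formulation}

After an affine change of variables, $\cC=[-1,1]^d$. Let $\mu$ be the uniform distribution on $\cC$, and let $z_1,\dots,z_m$ be the pre-activations of the hidden neurons, viewed as functions of the input. In Section~\ref{sec:upper}, $f$ and the $z_j$ may be arbitrary bounded Borel functions. Constants in $O(\cdot)$ are absolute.

Before sampling, we fix for each neuron a \emph{$b$-bit grid}, $b\ge1$. This is a set of at most $2^b$ real numbers whose extremes enclose the range of $z_j$. We then draw $\vx_1,\dots,\vx_n$ independently from $\mu$. Let $\hat l_j$ be $\min_t z_j(\vx_t)$ rounded down to the grid, and let $\hat u_j$ be $\max_t z_j(\vx_t)$ rounded up.

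\begin{definition}[Admissible bound]
An affine function $\ell$ is \emph{admissible} if $\ell\le f$ on
\[
\widehat\cC=\{\vx\in\cC:\ \hat l_j\le z_j(\vx)\le\hat u_j\text{ for all }j\}.
\]
Its \emph{violation} is $V(\ell)=\mu\{\vx: f(\vx)<\ell(\vx)\}$.
\end{definition}

\subsection{Linear Bounds from Estimated Reachable Sets}

For a ReLU network, the backward pass \citep{crown,acrown} starts from the output and visits the layers in reverse. It replaces each term $A_j\ReLU(z_j)$ of the current expression by $A_j\chi_j(z_j)$, and then expands $z_j$ in terms of the preceding layer. Here
\[
\chi_j(z)=\begin{cases}
z & \hat l_j\ge0\quad\text{(active)},\\
0 & \hat l_j<0,\ \hat u_j\le0\quad\text{(inactive)},\\
\alpha_jz & \hat l_j<0<\hat u_j\quad\text{(unstable)},\ A_j\ge0,\\
\hat u_j(z-\hat l_j)/(\hat u_j-\hat l_j) & \hat l_j<0<\hat u_j\quad\text{(unstable)},\ A_j<0,
\end{cases}
\]
with free slopes $\alpha_j\in[0,1]$. The resulting affine function $\ell$ satisfies
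\begin{equation}\label{eq:slack}
f-\ell=\sum_{j=1}^m A_j\bigl(\ReLU(z_j)-\chi_j(z_j)\bigr).
\end{equation}
The $j$th term is nonnegative when $z_j\in[\hat l_j,\hat u_j]$. Hence $\ell$ is admissible for every choice of slopes.

\subsection{Probabilistic Tools}

We use three known results. For $\tau\in[0,1]$, two uniform sign vectors are \emph{$\tau$-correlated} if, independently in each coordinate, the second copies the first with probability $\tau$ and is resampled otherwise.

\begin{fact}[Small-set expansion; see {\citep[Chapter 9]{odonnell}}]\label{fact:sse}
If $\omega,\omega'$ are $\tau$-correlated and $A$ has uniform measure $p$, then $\Pr[\omega\in A,\ \omega'\in A]\le p^{2/(1+\tau)}$.
\end{fact}

The statement passes from finitely to countably many coordinates by approximating a Borel set in measure by cylinder sets.

\begin{fact}[Artstein \citep{artstein}]\label{fact:art}
Let $F$ be a random nonempty closed subset of a compact metric space. Let $\pi$ be a Borel probability measure with $\pi(A)\le\Pr[F\cap A\ne\emptyset]$ for all closed $A$. Then $F$ can be coupled with a point of law $\pi$ that belongs to $F$ almost surely.
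\end{fact}

\begin{fact}[Blumer et al.\ \citep{behw}, with Sauer's lemma]\label{fact:vc}
Consider a finite family of measurable sets of VC dimension at most $v$, where $v\ge2$. For $u>0$, the probability that some member of measure greater than $u$ contains none of $n$ independent samples is at most $2(2n+1)^v2^{-un/2}$.
\end{fact}

\section{Square-Root Guarantees via Low-Dimensional Representatives}\label{sec:upper}

We first bound the number of intervals that a typical input leaves. We then prove a tolerance bound for affine functions that are valid on entire cells of a partition, and finally combine the two.

\subsection{Most Inputs Leave Few Reachable Sets}

Associate two functions with neuron $j$: the value $z_j$ rounded up, and the negative of the value $z_j$ rounded down. Call the resulting functions $y_1,\dots,y_{2m}$. Each takes at most $2^b$ values. For a finite nonempty $X\subset\cC$, let
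\[
S_X(\vx)=\Bigl\{i:\ y_i(\vx)>\max_{\vx'\in X}y_i(\vx')\Bigr\}.
\]
This set shrinks as $X$ grows. When $X$ is the full sample, $\widehat\cC=\{\vx:S_X(\vx)=\emptyset\}$.

\begin{lemma}[Few exceeded endpoints]\label{lem:few}
Let $X$ consist of $n\ge3$ independent samples, and let $0\le k\le m$ be an integer. With probability at least $1-\delta$,
\[
\mu\{\vx:|S_X(\vx)|>k\}=O\!\left(\frac{\frac{m}{k+1}\ln^2n+\ln(1/\delta)}{n}\right).
\]
\end{lemma}

\begin{proof}
Put $s=\lceil4m/(k+1)\rceil$, and let $U$ be a nonempty set of sample points. Draw $s+1$ points independently and uniformly from $U$. Let $Y$ consist of the first $s$, and let $\vx$ be the last. By symmetry, $\vx$ is the strict maximizer of a given $y_i$ with probability at most $1/(s+1)$. Thus $\E|S_Y(\vx)|\le(k+1)/2$, and Markov's inequality gives $\Pr[|S_Y(\vx)|>k]\le1/2$. Some choice of $Y$ therefore leaves at most half of the points of $U$ with $|S_Y|>k$.

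Start with $U=X$ and repeat on the points that remain. The union of the chosen sets is a subsample $X_I$, indexed by a nonempty set $I$ of size at most $q=s(\lfloor\log_2n\rfloor+1)$, such that $O_I=\{\vx:|S_{X_I}(\vx)|>k\}$ contains no sample point.

Let $u=2(q\ln n+\ln(1/\delta))/n$. We may assume $q\le n/2$, since otherwise $u>1$ and the claim is trivial. Fix $I$ and condition on $X_I$. If $\mu(O_I)>u$, the other samples all avoid $O_I$ with probability at most $e^{-un/2}$. There are at most $n^q$ choices of $I$, so with probability at least $1-\delta$ the one constructed above has $\mu(O_I)\le u$. The claim follows from $S_X\subseteq S_{X_I}$.
\end{proof}

\subsection{Representing Many Cells in Few Dimensions}

Consider the $2^k$ cells determined by the signs of the first $k$ coordinates. Draw one uniform point and flip these signs in all possible ways. This gives a uniform representative of every cell, and the representatives span at most $k+1$ dimensions. We now obtain a similar conclusion for arbitrary partitions.

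\begin{lemma}[Low-dimensional hitting set]\label{lem:hit}
For every $\lambda\ge2$ there is a random finite set $F\subset\cC$, whose span always has dimension $O(\lambda\ln^2\lambda)$, such that $\Pr[F\cap A\neq\emptyset]\ge1/4$ for every Borel set $A$ with $\mu(A)\ge e^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $\mathcal I=\{1,\dots,d\}\times\{1,2,\dots\}$ and $\Omega=\{-1,1\}^{\mathcal I}$. The linear map $x_i=\sum_{t\ge1}2^{-t}\omega_{i,t}$ sends the uniform measure on $\Omega$ to $\mu$. It therefore suffices to construct $F$ in $\Omega$, viewed as a subset of the real vector space of bounded sequences.

Given finite sets $F_1,\dots,F_B\subset\Omega$, define their \emph{mixture} as follows. Assign each $i\in\mathcal I$ an independent uniform label $h(i)\in\{1,\dots,B\}$. For every choice of $\omega^1\in F_1,\dots,\omega^B\in F_B$, include the vector $(\omega_i^{h(i)})_{i\in\mathcal I}$. Such a vector is a sum of coordinate projections of the $\omega^q$, and the projections depend only on $h$. Hence the mixture spans at most $\sum_q\dim\operatorname{span}F_q$ dimensions.

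\emph{Step 1: mixing independent points.} Let $U_Q$ denote a list of $Q$ independent uniform points. We claim that, for $\kappa>0$ and
\begin{equation}\label{eq:Q}
Q\ge2Be^{2\kappa/B},
\end{equation}
the mixture of $B$ independent copies of $U_Q$ meets any Borel set $A$ of measure $p\ge e^{-\kappa}$ with probability at least $1/2$.

The points of the mixture are indexed by tuples in $\{1,\dots,Q\}^B$, and each is uniform. Let $W$ be the fraction of tuples whose point lies in $A$, so that $\E W=p$. Averaging over both the lists and $h$, two tuples that agree in $J$ positions give $(J/B)$-correlated points. By Fact~\ref{fact:sse}, both lie in $A$ with probability at most
\[
p^{2/(1+J/B)}\le p^{2-2J/B}\le p^2e^{2\kappa J/B}.
\]
For two independent uniform tuples, $J$ is binomial with parameters $B$ and $1/Q$. Thus
\[
\E W^2\le p^2\Bigl(1+\frac{e^{2\kappa/B}-1}{Q}\Bigr)^{B}\le p^2e^{1/2},
\]
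and $\Pr[W>0]\ge(\E W)^2/\E W^2\ge1/2$.

\emph{Step 2: a substitute for the lists.} Fix $B=\lceil\lambda/\ln\lambda\rceil$ and $Q=\lceil2B\lambda^2\rceil$, which satisfy \eqref{eq:Q} with $\kappa=\lambda$. Also set
\[
\kappa'=\ln(4BQ)=O(\ln\lambda),\qquad B'=\lceil2\kappa'\rceil,\qquad Q'=6B'.
\]
These satisfy \eqref{eq:Q} as well. Let $G$ be the union of $\lceil\log_2(4B)\rceil$ independent mixtures from Step~1 with the primed parameters. Then $G$ spans $O(\ln^3\lambda)$ dimensions, and it misses a set of measure at least $1/(4BQ)$ with probability at most $1/(4B)$. A set of smaller measure meets $U_Q$ with probability at most $1/(4B)$. Hence, for every Borel set $A'$,
\begin{equation}\label{eq:substitute}
\Pr[G\cap A'\ne\emptyset]\ge\Pr[U_Q\cap A'\ne\emptyset]-\frac1{4B}.
\end{equation}

\emph{Step 3: replacing the lists.} Start with the mixture of $B$ independent copies of $U_Q$, and replace them one at a time by independent copies of $G$. Given $h$ and all sets except the $q$th, the mixture meets $A$ exactly when the $q$th set meets a fixed Borel set $A'$. This $A'$ consists of the vectors that some choice from the other sets completes to a point of $A$. By \eqref{eq:substitute}, each replacement lowers the hitting probability by at most $1/(4B)$. The final mixture $F$ meets $A$ with probability at least $1/2-1/4$, and it spans $O(B\ln^3\lambda)=O(\lambda\ln^2\lambda)$ dimensions.
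\end{proof}

In the next lemma, the symbol $\dagger$ marks a cell that receives no representative.

\begin{lemma}[Random representatives]\label{lem:rep}
Fix a partition of $\cC$ into at most $M$ Borel cells. Let $n\ge3$ and $\lambda=\ln(Mn^2)$. There are a positive integer $r=O(\lambda\ln^2\lambda)$ and a random map $\xi:\cC\to\cC\cup\{\dagger\}$, constant on each cell, such that:
\begin{enumerate}
\item[(i)] $\xi(\vx)$ is either $\dagger$ or a point in the cell of $\vx$;
\item[(ii)] the values of $\xi$ other than $\dagger$ span at most $r$ dimensions;
\item[(iii)] $\E_\xi\,\mu(\xi^{-1}(A))\ge\mu(A)/4-2/n$ for every Borel set $A\subseteq\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adjoin $\dagger$ to $\cC$ as an isolated point, and take $F$ from Lemma~\ref{lem:hit}. Using an independent coin, let $F'=\cC\cup\{\dagger\}$ with probability $1/n$, and $F'=F\cup\{\dagger\}$ otherwise. Call a cell $P$ \emph{heavy} if $\mu(P)\ge1/(Mn)$. For such a cell, put
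\[
\pi_P=\tfrac14\,\mu(\,\cdot\mid P)+\tfrac34\,(\text{unit mass at }\dagger).
\]
We check the hypothesis of Fact~\ref{fact:art} for $F'$ and $\pi_P$. Let $A$ be closed and nonempty. If $\dagger\in A$, then $F'$ always meets $A$. If $A\subseteq\cC$ and $\mu(A\mid P)\le1/n$, then $\pi_P(A)\le1/n\le\Pr[F'\cap A\ne\emptyset]$. In the remaining case $\mu(A)\ge1/(Mn^2)=e^{-\lambda}$, so $\Pr[F'\cap A\ne\emptyset]\ge1/4\ge\pi_P(A)$.

Each heavy cell thus has a coupling of $F'$ with a point $\xi_P\in F'$ of law $\pi_P$. Draw $F'$ once, and draw every $\xi_P$ from its conditional law given $F'$. If $F'$ is the whole space, set $\xi\equiv\dagger$. Otherwise set $\xi=\xi_P$ on each heavy cell $P$, and $\xi=\dagger$ on the other cells. Properties (i) and (ii) hold almost surely. The cells that are not heavy have total mass at most $1/n$, so
\[
\E_\xi\,\mu(\xi^{-1}(A))\ge\sum_{P\text{ heavy}}\mu(P)\Bigl(\frac{\mu(A\mid P)}4-\frac1n\Bigr)\ge\frac{\mu(A)-1/n}4-\frac1n.
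\]
This gives (iii).
\end{proof}

\subsection{Improving the \PT{} Probabilistic Guarantees}

The representatives appear only in the analysis. They let us replace the input dimension by roughly the logarithm of the number of cells.

\begin{lemma}[Tolerance bound for cells]\label{lem:cells}
Fix a partition and numbers $n,r$ as in Lemma~\ref{lem:rep}, and a Borel function $g:\cC\to\mathbb R\cup\{+\infty\}$. Draw $n$ independent uniform samples, and let $D$ be the union of the cells that contain a sample. With probability at least $1-\delta$, every affine $\ell$ with $\ell\le g$ on $D$ satisfies
\[
\mu\{g<\ell\}=O\!\left(\frac{r\ln n+\ln(1/\delta)}n\right).
\]
\end{lemma}

\begin{proof}
Draw $\xi$ independently of the sample $X$, and put $E_\ell=\xi^{-1}(\{g<\ell\})$. For fixed $\xi$ these sets form a finite family, since each is a union of cells.

The family has VC dimension at most $r+1$. Indeed, $r+2$ shattered points would have representatives $\bm p_i\ne\dagger$ with finite values $g(\bm p_i)$. By (ii), there are coefficients $c_i$, with both signs occurring, such that $\sum_ic_i\ell(\bm p_i)=0$ for every affine $\ell$. Choosing $\ell$ to exceed $g$ exactly at the points with $c_i>0$ gives $\sum_ic_ig(\bm p_i)<0$. Doing so for the points with $c_i<0$ gives the opposite strict inequality, a contradiction.

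Let $Z(\xi,X)$ be the largest value of $\mu(E_\ell)$ over affine $\ell$ with $\ell\le g$ on $D$, or zero if there is no such $\ell$. By (i), each of these sets $E_\ell$ avoids the sample. With $T=2(2n+1)^{r+1}$, Fact~\ref{fact:vc} gives $\Pr_X[Z>u]\le T2^{-un/2}$ for every fixed $\xi$. Hence
\[
\E_X\,2^{nZ/4}\le\int_0^\infty\min\{1,T/s^2\}\,ds=2\sqrt T.
\]
Put $\bar Z(X)=\E_\xi Z(\xi,X)$. Jensen's inequality gives $\E_X2^{n\bar Z/4}\le2\sqrt T$. By Markov's inequality, with probability at least $1-\delta$,
\[
\bar Z\le\frac4n\log_2\frac{2\sqrt T}\delta.
\]
Fix such a sample and any affine $\ell$ with $\ell\le g$ on $D$. By (iii),
\[
\mu\{g<\ell\}\le4\,\E_\xi\,\mu(E_\ell)+8/n\le4\bar Z+8/n.\qedhere
\]
\end{proof}

\begin{theorem}[Square-root guarantee for \PT{}]\label{thm:main}
There is an absolute constant $C$ with the following property. Consider any network with $m$ hidden neurons, any $b$-bit grids, $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $n$ independent uniform samples, every admissible affine function $\ell$ satisfies
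\[
V(\ell)\le C\,\frac{\sqrt{mb}\,\ln^4n+\ln(1/\delta)}{n}.
\]
In particular, for $\rho\in(0,1)$, the sample size \eqref{eq:new} ensures that, with confidence $1-\delta$, each admissible bound holds on at least a fraction $1-\rho$ of $\cC$.
\end{theorem}

\begin{proof}
We may assume $n\ge8$ and $\sqrt{mb}\le n$, since otherwise the bound exceeds one for large $C$. Let $k=\lfloor\sqrt{m/b}\rfloor$. Let $X'$ consist of the first $\lfloor n/2\rfloor$ samples and $X''$ of the rest, and put
\[
P_\infty=\{\vx:|S_{X'}(\vx)|>k\}.
\]
Since $m/(k+1)\le\sqrt{mb}$, Lemma~\ref{lem:few} gives, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:overflow}
\mu(P_\infty)=O\bigl((\sqrt{mb}\ln^2n+\ln(2/\delta))/n\bigr).
\end{equation}

Condition on $X'$. Partition $\cC$ by taking $P_\infty$ as one cell and grouping the other points by the label
\[
\{(i,y_i(\vx)):\ i\in S_{X'}(\vx)\}.
\]
There are at most $M=(2m\cdot2^b+1)^k+1$ cells. Since $kb\le\sqrt{mb}$ and $\ln m\le2\ln n$, we have $\ln(Mn^2)=O(\sqrt{mb}\ln n)$. The dimension in Lemma~\ref{lem:rep} is therefore $r=O(\sqrt{mb}\ln^3n)$.

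Suppose that a cell $P\ne P_\infty$ contains a point $\vx''\in X''$, and let $\vx\in P$. For $i\in S_{X'}(\vx)$ we have $y_i(\vx)=y_i(\vx'')$. For every other $i$ we have $y_i(\vx)\le\max_{X'}y_i$. Thus $\vx\in\widehat\cC$, and so $P\subseteq\widehat\cC$.

Let $g=+\infty$ on $P_\infty$ and $g=f$ elsewhere. We have shown that every admissible $\ell$ satisfies $\ell\le g$ on all cells that meet $X''$. The partition and $g$ depend only on $X'$, so Lemma~\ref{lem:cells} applies to $X''$. With conditional probability at least $1-\delta/2$, every admissible $\ell$ has
\[
\mu\{g<\ell\}=O\bigl((\sqrt{mb}\ln^4n+\ln(2/\delta))/n\bigr).
\]
The theorem follows from \eqref{eq:overflow} and $V(\ell)\le\mu(P_\infty)+\mu\{g<\ell\}$.
\end{proof}

\paragraph{Other choices of intervals.} Bounds computed from wider intervals remain admissible. The theorem thus gives a finite-sample guarantee when nonnegative extreme-value margins are added before rounding. It also applies to unrounded sample ranges, up to a tolerance. The $j$th term of \eqref{eq:slack} is $|A_j|$-Lipschitz in $z_j$, so if $\ell$ is computed from unrounded ranges, then $\ell-\eta\sum_j|A_j|$ is admissible for any grids of spacing $\eta$. The number of bits grows only as $\log(1/\eta)$.

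\paragraph{Why do earlier arguments stop at $m$?} They bound the mass outside $\widehat\cC$, which can be of order $m/n$. For example, if $z_j=x_j$ and $m=d\le n$, the box of unrounded ranges has expected mass $((n-1)/(n+1))^m$.

They are also distribution-free, and no distribution-free square-root bound exists. Put mass $1/n$ on each of $m\le n/2$ unit vectors $\bm e_j$ and the rest on the origin, and take $f=-\sum_j\ReLU(2x_j-1)$ with grids $\{-1,1\}$. If the origin is sampled, the backward pass returns $-\sum x_j$, summed over the sampled $\bm e_j$. This fails at every unsampled $\bm e_j$, and these have expected total mass $(m/n)(1-1/n)^n$.

\section{Limits of the Probabilistic Guarantees}\label{sec:lower}

\subsection{The Square Root Is Necessary}

The next result concerns the backward pass itself. We choose its slopes to minimize the average gap $\E_\mu[f-\ell]$, which is the same as maximizing $\ell(\bm0)$.

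\begin{theorem}[Matching lower bound]\label{thm:lower}
For all integers $n\ge K\ge10$ there are a ReLU network with four hidden layers, $d=K+O(\log K)$ inputs and $m=O(K^2\log^3K)$ neurons, and grids with $b=O(\log n)$, with the following property. With probability at least $1/2$ over $n$ uniform samples, every choice of slopes that maximizes $\ell(\bm0)$ gives
\[
V(\ell)\ge\frac{K}{64n}.
\]
The same holds without rounding.
\end{theorem}

\begin{proof}
Put $L=\lceil\log_2(16K)\rceil$, $\gamma=1/(16K^2)$, $\theta=K/(16n)$ and $H=C_1n^5$, where $C_1$ is a large absolute integer.

\emph{Step 1: the network.} Write the input as $\vx=(\bm v,s,\bm w)\in[-1,1]^K\times[-1,1]\times[-1,1]^L$. The slab $\cS=\{|s|\le\theta\}$ has mass $\theta$. Cut it along $s$ into $K$ equal \emph{buckets} $P_1,\dots,P_K$. For $q\le K$ and $p\le L$, cut $P_q$ along $w_p$ into $L^2$ equal \emph{slots}, which form the \emph{table} $\cT_{q,p}$. Let $\Phi$ consist of the $2K+1$ affine functions $\gamma,\pm v_1,\dots,\pm v_K$. For every bucket or slot $P$ and every $\phi\in\Phi$, define
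\begin{align*}
I_P&=\ReLU\bigl(1-H\operatorname{dist}_{\ell_1}(\vx,P)\bigr),\\
Y_{P,\phi}&=\ReLU\bigl(2+\phi-H(1-I_P)\bigr),\qquad g_{P,\phi}=Y_{P,\phi}-2I_P,\\
h_\phi&=\phi-\sum_qg_{P_q,\phi},\qquad
h_{q,p,\phi}=g_{P_q,\phi}-\sum_{P\in\cT_{q,p}}g_{P,\phi}+\frac{v_1}H,\\
f&=\sum_\phi\ReLU(h_\phi)+\sum_{q,p,\phi}\ReLU(h_{q,p,\phi})+\frac\gamma{8L}\sum_{\text{slots }P}I_P.
\end{align*}
Each distance is a sum of at most four ReLUs of the input. We carry the inputs and the $I_P$ across layers using $t=\ReLU(t+2)-2$. These copying neurons are always active, so the backward pass treats them exactly. The network has four hidden layers and $O(K^2L^3)$ neurons. All pre-activations lie in $[-5H,5H]$, and we use the multiples of $1/H$ in this range as the grid.

Call $\vx$ \emph{regular} if $s$ and all $w_p$ are at distance at least $2/H$ from their cut points, including $s=\pm\theta$. The other points have mass at most $2(K+1+L^3)/H\le1/(64n)$. At a regular point, the pre-activation of $I_P$ equals $1$ inside $P$ and is at most $-1$ outside. Hence, at regular points,
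\[
I_P=\mathbf 1_P,\qquad g_{P,\phi}=\phi\mathbf 1_P,\qquad h_\phi=\phi\mathbf 1_{\cC\setminus\cS},\qquad h_{q,p,\phi}=v_1/H.
\]
In particular,
\begin{equation}\label{eq:fsmall}
f\le KL(2K+1)/H+\gamma/8\le\gamma/4\quad\text{at regular points of }\cS.
\end{equation}

\emph{Step 2: a typical sample.} We require five events.
\begin{enumerate}
\item[(a)] All samples are regular. This fails with probability at most $1/64$.
\item[(b)] Each $v_i$ takes both signs among the samples outside $\cS$. This fails with probability at most $2K(17/32)^K\le1/16$.
\item[(c)] At most $K$ samples lie in $\cS$. By Markov's inequality, this fails with probability at most $1/16$.
\item[(d)] Each bucket $P_q$ has a table $\cT_{q,p(q)}$ with at most one sample per slot. A bucket receives at least $L$ samples with probability at most $\binom nL(16n)^{-L}\le16^{-L}$. Given a smaller number, its tables have collisions independently, each with probability at most $\binom L2/L^2\le1/2$. So (d) fails with probability at most $K(16^{-L}+2^{-L})\le1/8$.
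\item[(e)] Some $\bm a\in[-1,1]^K$ satisfies $\gamma+\bm a\cdot\bm v\le0$ at all samples in $\cS$.
\end{enumerate}
To estimate (e), condition on which samples lie in $\cS$, assuming (c), and call their first components $\bm v^t$. For each $t$, choose $\bm u^t$ orthogonal to the other $\bm v^{t'}$, depending only on them, with $\|\bm u^t\|_\infty=1$. The conditional density of $\bm u^t\cdot\bm v^t$ is at most $1/2$. Thus $|\bm u^t\cdot\bm v^t|\ge K\gamma$ for all $t$, except with probability $K^2\gamma=1/16$. In that case $\bm a=-K^{-1}\sum_t\operatorname{sign}(\bm u^t\cdot\bm v^t)\bm u^t$ satisfies (e). All five events hold with probability at least $43/64$, and we assume them from now on.

\emph{Step 3: slopes with a large central value.} Set $\beta_\gamma=1$ and $\beta_{\pm v_i}=\max\{\pm a_i,0\}$, so that
\[
\ell_0:=\sum_\phi\beta_\phi\phi=\gamma+\bm a\cdot\bm v.
\]
By (a) and (b), the neuron with pre-activation $h_\gamma$ is active, and all the other $h$-neurons are unstable. Use slope $\beta_\phi$ at $h_\phi$ and at every $h_{q,p(q),\phi}$. Use slope $0$ at all other unstable neurons. After the last hidden layer, the bucket terms cancel and the expression is
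\[
\ell_0-\sum_q\sum_{P\in\cT_{q,p(q)}}\sum_\phi\beta_\phi\,(Y_{P,\phi}-2I_P)+\frac\gamma{8L}\sum_{\text{slots }P}I_P+O(K^2/H).
\]
Here and below, an additive error is an affine function of $\vx$ with the stated bound on $\cC$.

Consider a slot $P\in\cT_{q,p(q)}$. If it contains no sample, each $Y_{P,\phi}$ is inactive. Otherwise it contains exactly one sample $\vx_t$, and the interval of $Y_{P,\phi}$ has $\hat u=2+\phi(\vx_t)+O(1/H)$ and $\hat l\in[1-H,3-H]$. When $\beta_\phi>0$, the pass replaces $Y_{P,\phi}$ by
\[
\frac{\hat u}{\hat u-\hat l}\bigl(HI_P+2+\phi-H-\hat l\bigr)=\bigl(2+\phi(\vx_t)+O(1/H)\bigr)I_P+O(1/H).
\]
The total coefficient of $I_P$ becomes $\gamma/(8L)-\ell_0(\vx_t)+O(K/H)$, which is positive by (e) and the choice of $H$. Slots of the other tables have coefficient $\gamma/(8L)$, and buckets have coefficient zero.

Every neuron $I_P$ is now either inactive, or unstable with a nonnegative coefficient and slope zero. All of them disappear. At most $K$ of the selected slots contain a sample, so the final bound is $\ell_0+O(K^2/H)$. Its value at $\bm0$ is at least $\gamma/2$.

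\emph{Step 4: the violation.} Any maximizing choice of slopes has $\ell(\bm0)\ge\gamma/2$. Since $\cS=-\cS$ and $\ell(\vx)+\ell(-\vx)=2\ell(\bm0)$, we have $\ell\ge\gamma/2$ on at least half of $\cS$. By \eqref{eq:fsmall},
\[
V(\ell)\ge\frac\theta2-\frac1{64n}\ge\frac K{64n}.
\]
Every step also holds for unrounded endpoints.
\end{proof}

The confidence term in \eqref{eq:new} is necessary too. For $\rho\le1/4$, take $f=-\ReLU(x_1-1+4\rho)$ and a grid containing $0$. With probability $(1-2\rho)^n$ the neuron is declared inactive, and then $V(\ell)=2\rho$.

In the other direction, admissible bounds hold at all samples, so the usual VC bound \citep{behw} gives the sample size $\widetilde O((d+\ln(1/\delta))/\rho)$. Padding the network of Theorem~\ref{thm:lower} with unused inputs and neurons, we conclude that, for logarithmic $b$ and small $\rho$ and $\delta$, the worst-case sample size is
\[
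\widetilde\Theta\!\left(\frac{\min\{d,\sqrt m\}+\ln(1/\delta)}{\rho}\right).
\]

\subsection{Extreme-Value Margins and the Whole Region}

The margins in \citep[Theorem 3.7]{ptlirpa} are functions of the gaps between the sampled values of a neuron. The familiar argument of hiding a violation in a small set shows that such margins cannot certify all of $\cC$.

\begin{proposition}[No whole-region guarantee from gaps]\label{prop:whole}
Consider any rule that widens the sampled range of a neuron by margins that depend only on differences between its sampled values, and are almost surely finite when these values are uniform on an interval. For all $d\ge2$, $n$ and $\zeta>0$, there is a ReLU network with three hidden neurons and $\min_\cC f<0$ on which the backward pass with the widened intervals returns $\ell\equiv1$ with probability at least $1-n/d!-\zeta$.
\end{proposition}

\begin{proof}
For $H>3$, let $f=1-\ReLU(z)$, where
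\[
z=\ReLU(x_1+2)+H\ReLU\Bigl(\sum_ix_i-d+2\Bigr)-H.
\]
Then $f(1,\dots,1)<0$. The corner $\{\sum_ix_i>d-2\}$ has mass $1/d!$. If no sample lies in it, the sampled values of $z$ are those of $x_1$ shifted by $2-H$. The upper margin then equals the one computed for $x_1$, whose law does not depend on $H$. Choose $H$ so that this margin is below $H-3$ with probability at least $1-\zeta$. When both events occur, $z$ is declared inactive and $\ell\equiv1$.
\end{proof}

\section{Assumptions and Limitations}\label{sec:limits}

Theorem~\ref{thm:main} requires independent uniform samples from a box. It bounds the volume on which a linear bound fails, and does not exclude adversarial inputs. It also uses outward rounding. We do not know whether the factor $\sqrt b$ can be removed for bounds produced by the backward pass. Theorem~\ref{thm:lower} uses slopes optimized for the average gap, and a fixed slope rule might admit a better rate. Finally, our results are theoretical. We have not optimized constants or logarithms, and the linear bounds of \citep{devonport,campi} can be numerically smaller for networks of moderate size.

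\section{Conclusion}

We showed that linear bounds derived from sampled reachable sets become reliable after about $\sqrt m/\rho$ samples, although the reachable sets may need $m/\rho$ samples to be jointly reliable. This improves both the quadratic guarantee for \PT{} and the linear guarantee from scenario theory. For the optimized backward pass, the new rate is the best possible up to logarithms.

\end{document}
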